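\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\med}{median}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bbe}{\boldsymbol{\beta}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\ty}{\widetilde{y}}
\newcommand{\KL}{\mathrm{KL}}

\title{The Exact Panel Length Needed to Discover Small Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many periods $T$ are needed to learn the number of latent groups in a linear panel data model whose groups have sizes $N^{\alpha_k}$, $\alpha_k>0$. For serially independent observations the answer is $T=\kappa^*\ln N$. We find the constant $\kappa^*$ for any number of groups and for general group-specific distributions of regressors and errors. Below this threshold no procedure is consistent, even one that knows the distributions. Above it, a single information criterion that uses no knowledge of them is consistent, and the errors need only two conditional moments. The same method estimates every group's slope with the best possible rate exponent and leads to asymptotically normal inference. It does so even in panels so short that the Bayes classifier misassigns almost all members of a small group. The threshold and the rates extend to models with grouped fixed-effects.
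\end{abstract}

\noindent\emph{Keywords}: Detection boundary, grouped fixed-effects, information criterion, panel data, small groups

\noindent\emph{JEL Codes}: C14, C23, C38

\section{Introduction}

Latent groups let a panel data model carry unobserved heterogeneity with few parameters. The standard theory first shows that units are classified correctly and then treats the estimated groups as the true ones \citep{bm,ssp,liu}. It gives each group a nonvanishing share of the $N$ units. Groups found in applications are often far more unequal, and the small ones may be of particular interest.

\citet{nishi} addresses this by giving group $k$ a size of order $N^{\alpha_k}$. He argues that smaller groups call for longer panels, and he studies K-means under $T/N^{1-2\alpha}\to\infty$ when the smallest exponent $\alpha$ is below $1/2$. He also shows that familiar information criteria can miss small groups, and he leaves open the consistency of the criteria he proposes. Behind these results is a question that is not tied to K-means: how long must a panel be before its groups can be counted?

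We answer this question in three steps. First, we find a constant $\kappa^*$ such that the number of groups can be estimated consistently if $T/\ln N\to\kappa>\kappa^*$ and cannot be if $\kappa<\kappa^*$. The constant depends on all the group sizes and on the whole distribution of regressors and errors in every group. Nevertheless, one information criterion attains it for all of these distributions at once, so not knowing them costs nothing to first order. Second, we show that group $k$ has an effective size $N^{\Lambda_k}$, with $\Lambda_k\le\alpha_k$ given by an explicit formula. Its slope can be estimated at rate $N^{-\Lambda_k/2+o(1)}$ and no faster, and standard normal inference is available at that rate. Third, we extend the threshold and the rates to models with grouped fixed-effects (GFE).

The method never assigns units to groups. It uses all but a fixed number of periods to sort the units into $N^{o(1)}$ cells. In the remaining periods it multiplies together one residual for each candidate group. When the candidates are right, this product has mean zero in every cell, however the cells were formed. An omitted group shifts the mean detectably in any cell where its members sufficiently outnumber the square root of the cell size. Thus the early periods supply the power, and the last few periods supply a moment restriction that replaces knowledge of the distributions.

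Several earlier methods allow small groups but need longer panels. \citet{mugnier} recovers groups of as few as two units in the GFE model, assuming $N/T^\nu\to0$ for some $\nu>0$ and exponential-type tails. \citet{mehrabani} uses a penalized objective function. \citet{do} allow some misclassification, with proportional group sizes and $T/\ln N\to\infty$. The local power of homogeneity tests against small groups is studied in \citet{detect}. None of these papers determines the length required for counting groups.

The closest results come from sparse mixture detection. With two groups and known distributions, our threshold is the detection boundary of \citet{ingster} and \citet{dj} in the Gaussian case, and is of the form obtained by \citet{cw} and \citet{kotekal} more generally. Our lower bound uses the second-moment method of that literature. \citet{stoepker} attain the boundary without knowing the null distribution, using permutations. They test a single homogeneous population against a shrinking alternative in a one-parameter exponential family, with $T/(\ln N)^3\to\infty$. We allow any number of groups, regressors, GFE and heavy tails, and we work at $T\asymp\ln N$, where the boundary changes with the distributions.

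Two ingredients of our construction are also known. Multiplying residuals to remove an unknown label is the decoupling device of \citet{vidal}, and it is related to the moment matrices of \citet{lindsay}. Repeated measurements are used to count mixture components of fixed weight by \citet{ks} and \citet{km}. Our contribution is to show that such moment restrictions, with instruments built from each unit's past, attain the exact threshold.

Our assumptions on tails and on $T$ are much weaker than those of \citet{nishi}, but our assumptions on dependence are stronger. We require independent units, strictly exogenous regressors and martingale difference errors, and the formula for $\kappa^*$ requires serial independence. Lagged dependent variables, individual fixed-effects and groups of bounded size are not covered. The results are asymptotic, and we make no claim about finite-sample performance.

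Section \ref{sec:model} defines the estimator and lists the assumptions. Section \ref{sec:main} treats models without GFE, Section \ref{sec:gfe} adds GFE, and Section \ref{sec:concl} concludes. The proofs are in two appendices.

\textbf{Notation}: We write $[n]=\{1,\ldots,n\}$, $\|\cdot\|$ for the Euclidean norm, $|A|$ for the cardinality of $A$, and $a_+=\max\{a,0\}$. TV denotes total variation distance. Limits are taken as $N\to\infty$, and w.p.a.1 means with probability approaching one.

\section{Model and Assumptions}\label{sec:model}

\subsection{Model and the product-residual estimator}

We begin with the model
\begin{equation}
y_{it}=x_{it}'\theta_{k_i}+\varepsilon_{it},\qquad i\in[N],\ t\in[T],\label{model}
\end{equation}
where $\theta_k\in\Theta\subset\mathbb R^p$ and the memberships $k_i$ are nonrandom. True values carry a superscript 0. There are $K^0$ groups $G_k^0=\{i:k_i^0=k\}$, of sizes $N_k^0$, and an upper bound $K_{\max}\ge K^0$ is known.

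Put $T_0=T-2K_{\max}$. For $l\in[K_{\max}]$, let $s_l=T_0+l$ and $t_l=T_0+K_{\max}+l$. Let $\tx_{it}$ and $\ty_{it}$ be $x_{it}$ and $y_{it}$ divided by $(1+\|x_{it}\|^2)^{1/2}$, and write $e_{it}(\theta)=\ty_{it}-\tx_{it}'\theta$. For $\bth=(\theta_1,\ldots,\theta_K)$, the \emph{product residual} is
\[
r_i(\bth)\coloneqq\prod_{l=1}^K e_{it_l}(\theta_l).
\]
It involves no memberships. If some $\theta_l$ is the slope of unit $i$, then one factor is a rescaled error and the product has conditional mean zero.

Let $\mathcal A$ be any partition of $[N]$ into nonempty \emph{cells} that is computed from periods $1,\ldots,T_0$, and let $D=|\mathcal A|$. Let $\phi_i$ be the vector of all monomials of degree at most $3K_{\max}$ in $(\tx_{is_l},\ty_{is_l},\tx_{it_l})_{l\in[K_{\max}]}$. Its dimension is fixed. Let $\Pi$ be the $N\times N$ orthogonal projection on the instruments $1\{i\in A\}\phi_i$, $A\in\mathcal A$. With $r=(r_1,\ldots,r_N)'$, define
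\begin{equation}
J(\bth)\coloneqq\|\Pi r(\bth)\|^2,\qquad
\mathrm{IC}(K)\coloneqq\min_{\bth\in\Theta^K}J(\bth)+KD\ln N.\label{ic}
\end{equation}
Thus $J$ adds up the uncentered explained sums of squares from regressing $r_i(\bth)$ on $\phi_i$ in each cell. Our estimators are $\widehat K\coloneqq\argmin_{K\in[K_{\max}]}\mathrm{IC}(K)$ and a minimizer $\widehat\bth$ of $J$ on $\Theta^{\widehat K}$. Computing them means minimizing polynomials of fixed degree in at most $pK_{\max}$ variables.

\subsection{Assumptions}

\begin{asm}\label{a1}
(a) $K^0\le K_{\max}$ are fixed, and $T\ge2K_{\max}$. (b) $N_k^0=N^{\alpha_k+o(1)}$, where $1=\alpha_1\ge\cdots\ge\alpha_{K^0}>0$.
\end{asm}

\begin{asm}\label{a2}
Let $\mathcal F_{it}=\sigma(x_{i1},\ldots,x_{iT},\varepsilon_{i1},\ldots,\varepsilon_{it})$. For some constants $M,c_0>0$:

\noindent(a) $\Theta$ is compact.

\noindent(b) The histories $(x_{it},y_{it})_{t\in[T]}$ are independent across $i$.

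\noindent(c) $E[\varepsilon_{it}\mid\mathcal F_{i,t-1}]=0$ and $E[\varepsilon_{it}^2\mid\mathcal F_{i,t-1}]\le M$.

\noindent(d) Almost surely, $P(|v'x_{it}|\ge c_0,\ \|x_{it}\|\le M\mid(x_{is},y_{is})_{s<t})\ge c_0$ for all unit vectors $v$.

\noindent(e) $\|\theta_k^0-\theta_l^0\|\ge c_0$ for $k\ne l$.
\end{asm}

Part (c) permits heavy tails and conditional heteroskedasticity of unknown form. Part (d) is a rank condition, and (e) is the usual group separation condition. The next assumption is used only to compute the threshold.

\begin{asm}\label{a3}
(a) For $i\in G_k^0$, the pairs $(x_{it},y_{it})$ are i.i.d.\ over $t$ with a law $P_k$ that does not depend on $N$. (b) $T/\ln N\to\kappa\in(0,\infty)$.
\end{asm}

The laws $P_k$ are unknown. They may be discrete or continuous, and the distributions of both regressors and errors may differ across groups.

\section{Asymptotic Results in Models without GFE}\label{sec:main}

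\subsection{Consistency of the information criterion for arbitrary cells}

Given the cells, we measure the information on group $k$ by its \emph{effective size}
\[
\cN_k\coloneqq\sum_{A\in\mathcal A}\frac{|A\cap G_k^0|^2}{|A|}.
\]
It ranges from $(N_k^0)^2/N$, when there is one cell, to $N_k^0$, when no cell mixes group $k$ with another group. Statements about slopes are understood up to relabeling.

\begin{prop}\label{p1}
Consider model \eqref{model} under Assumptions \ref{a1}(a) and \ref{a2}, with any rule for forming the cells.

\noindent(i) $P(\widehat K\le K^0)\to1$.

\noindent(ii) If $\min_k\cN_k/(D\ln N)\stackrel{p}{\to}\infty$, then $P(\widehat K=K^0)\to1$, and $\|\widehat\theta_k-\theta_k^0\|=O_p(\sqrt{D/\cN_k})$ for each $k$.
\end{prop}

A poor choice of cells can therefore hide a group but cannot create one. With a single cell, $T=2K_{\max}$ periods suffice whenever all $\alpha_k>1/2$. Smaller groups require cells that raise $\cN_k$ while keeping $D$ small.

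\subsection{The threshold and the optimal rate}\label{sec:threshold}

The \emph{bins of level $m$} are the half-open dyadic cubes of side $2^{-m}$ in $[-m,m)^{p+1}$, together with the complement of that box. Let $d_m$ be their number. Choose any $m_N\to\infty$ with $d_{m_N}\ln T=o(\ln N)$. The \emph{histogram cells} put two units together when their observations $(x_{it},y_{it})_{t\le T_0}$ fall equally often in each bin of level $m_N$. For these cells,
\begin{equation}
D\le(T+1)^{d_{m_N}}=N^{o(1)}.\label{D}
\end{equation}

Let $p_l$ be the density of $P_l$ with respect to a common dominating measure, and let $E_l$ denote expectation for a member of group $l$. Let $\alpha=(\alpha_1,\ldots,\alpha_{K^0})'$, and let $\mathcal W$ be the set of probability vectors on $[K^0]$. Define
\begin{align}
H_k(w)&\coloneqq E_k\prod_{l=1}^{K^0}\Big(\frac{p_k}{p_l}\Big)^{w_l},\qquad w\in\mathcal W,\notag\\
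\Lambda_k&\coloneqq\inf_{w\in\mathcal W}\big\{2\alpha_k-w'\alpha+\kappa\ln H_k(w)\big\},\label{Lambda}\\
\kappa_k^*&\coloneqq\sup_{w\in\mathcal W:\ w'\alpha>2\alpha_k}\frac{w'\alpha-2\alpha_k}{\ln H_k(w)},\qquad\kappa^*\coloneqq\max_k\kappa_k^*.\label{kappa}
\end{align}
We allow $H_k(w)=\infty$ and use the conventions $\infty^0=1$ and $\sup\emptyset=0$. Lemma \ref{l:sign} shows that $\kappa_k^*$ is finite, that $\Lambda_k>0$ if $\kappa>\kappa_k^*$, and that $\Lambda_k<0$ if $\kappa<\kappa_k^*$.

\begin{thm}\label{t1}
Consider model \eqref{model} under Assumptions \ref{a1}--\ref{a3}, with the histogram cells. If $\kappa>\kappa^*$, then

\noindent(i) $P(\widehat K=K^0)\to1$,

\noindent(ii) $\|\widehat\theta_k-\theta_k^0\|=O_p(N^{-\Lambda_k/2+\epsilon})$ for each $k\in[K^0]$ and every $\epsilon>0$.
\end{thm}

Neither the constant nor the exponents can be improved. To state this, draw the memberships independently with probabilities $\pi_l\propto N^{\alpha_l}$, so that $N_l^0/(N\pi_l)\stackrel{p}{\to}1$. Let $\mathbb P$ be the resulting law of the data. Let $\mathbb P_{-k}$ be the law obtained in the same way from the model without group $k$.

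\begin{thm}\label{t2}
Consider model \eqref{model} under Assumptions \ref{a1}--\ref{a3}.

\noindent(i) If $\Lambda_k<0$, then $\mathrm{TV}(\mathbb P,\mathbb P_{-k})\to0$. Consequently, any estimator $\widetilde K$ that asymptotically does not overestimate in the model without group $k$, for all memberships obeying Assumption \ref{a1}, satisfies $\mathbb P(\widetilde K<K^0)\to1$.

\noindent(ii) Let $\Lambda_k\ge0$ and let $\theta_k^0$ be interior to $\Theta$. Suppose that, under $P_k$, $x$ has moments of all orders and $E_k[\,|\varepsilon|\mid x]\ge c_0$. For every $\epsilon>0$ and large $N$ there is a model that satisfies Assumption \ref{a2} with constants $2M$ and $c_0/2$, differs only in the law of group $k$, and has its $k$-th slope at distance $N^{-\Lambda_k/2-\epsilon}$ from $\theta_k^0$. Its law $\mathbb P'$ satisfies $\mathrm{TV}(\mathbb P,\mathbb P')\to0$.
\end{thm}

Part (i) applies to some $k$ whenever $\kappa<\kappa^*$, and it covers estimators that know $P_1,\ldots,P_{K^0}$. By part (ii), no estimator of the $k$-th slope has error $o_p(N^{-\Lambda_k/2-\epsilon})$ in both models.

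\begin{rem}[Counting is easier than classifying]\label{r:class}
Let $\KL_{kl}=E_k\ln(p_k/p_l)$ and $\kappa_k^c=\max_{l\ne k}(\alpha_l-\alpha_k)_+/\KL_{kl}$. Let $f_l$ be the density of a history in group $l$. If $\kappa<\kappa_k^c$, then for some $l$ the history of a member of group $k$ satisfies
\[
\ln\frac{N_k^0f_k}{N_l^0f_l}=\{\alpha_k-\alpha_l+\kappa\KL_{kl}+o_p(1)\}\ln N\stackrel{p}{\to}-\infty.
\]
The Bayes classifier then misassigns almost all of group $k$, although it knows every parameter. Lemma \ref{l:sign} shows that $\kappa_k^*<\kappa_k^c$ whenever $\kappa_k^c>0$, and that $\Lambda_k=\alpha_k$ for $\kappa\ge\kappa_k^c$.
\end{rem}

\begin{rem}[K-means needs polynomially many periods]
Let $y_{it}=\theta_{k_i}+\varepsilon_{it}$ with i.i.d.\ $N(0,1)$ errors, $\Theta=[-2,2]$, $(\theta_1^0,\theta_2^0)=(0,1)$, $T\to\infty$ and $TN_2^0/N\to0$. Up to a term common to all fits, the sum of squared residuals is $T\sum_i(\bar y_i-\theta_{k_i})^2$. Under the true partition its minimum is $N(1+o_p(1))$. Splitting the units by the sign of $\bar y_i$, with centers $\pm\sqrt{2/(\pi T)}$, gives $(1-2/\pi)N+o_p(N)$. Hence K-means with $K=2$ misses the true partition w.p.a.1. The case $N_2^0\asymp N^{1/2}$, $T\asymp N^{1/4}$ meets the assumptions of Theorem 1 of \citet{nishi}, so that theorem needs a stronger condition on $T$. The reason is that the $O_p((NT)^{-1/2})$ bound in his Lemma A.1 is not uniform over memberships.
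\end{rem}

\subsection{Asymptotic normality}

For inference we withhold $2K_{\max}$ more periods, which leaves $\kappa$ unchanged. Call them $T+1,\ldots,T^+$, and compute $\widehat K$ and $\widehat\bth$ from periods $1,\ldots,T$. Fix $k$. For $l\in[\widehat K]\setminus\{k\}$, let
\[
q_{it}^l\coloneqq\tx_{it}'(\widehat\theta_k-\widehat\theta_l)\,e_{it}(\widehat\theta_l).
\]
This has a positive mean in group $k$ and a mean near zero in group $l$. Let $\widehat A$ be a cell that maximizes
\[
Q(A)\coloneqq|A|^{-1/2}\sum_{i\in A}\prod_{l\ne k}q^l_{is_l}.
\]
Take $2(\widehat K-1)$ distinct periods $\tau_{l1},\tau_{l2}$ strictly between $T$ and $T^+$, and set $W_i=\prod_{l\ne k}q^l_{i\tau_{l1}}q^l_{i\tau_{l2}}$. Define
\begin{gather*}
\widehat\Gamma=\sum_{i\in\widehat A}W_i\tx_{iT^+}\tx_{iT^+}',\qquad
\check\theta_k=\widehat\Gamma^{-1}\sum_{i\in\widehat A}W_i\tx_{iT^+}\ty_{iT^+},\\
\widehat V=\sum_{i\in\widehat A}W_i^2e_{iT^+}(\widehat\theta_k)^2\tx_{iT^+}\tx_{iT^+}'.
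\end{gather*}
The signed weights $W_i$ cancel the other groups on average. Each of those groups enters $W_i$ twice, so the error in its estimated slope has only a second-order effect.

\begin{thm}\label{t3}
Suppose the conditions of Theorem \ref{t1} hold for all $T^+$ periods. Suppose also that $E[\varepsilon_{it}^2\mid\mathcal F_{i,t-1}]\ge c_0$ and $E[\varepsilon_{it}^4\mid\mathcal F_{i,t-1}]\le M$. Then, for each $k$ and every $\epsilon>0$,
\[
\widehat V^{-1/2}\widehat\Gamma(\check\theta_k-\theta_k^0)\stackrel{d}{\to}N(0,I_p),\qquad
\widehat\Gamma^{-1}\widehat V\widehat\Gamma^{-1}=O_p(N^{-\Lambda_k+\epsilon}).
\]
\end{thm}

\subsection{Examples of the threshold}

In these examples $x_{it}=1$, and the one small group has size exponent $a\in(0,1/2)$.

\begin{ex}[Two Gaussian groups]\label{e1}
Let the errors be $N(0,1)$ and the two means be $\Delta$ apart. For $w=(u,1-u)$ we have $\ln H_2(w)=u(1+u)\Delta^2/2$. Maximizing in \eqref{kappa} gives
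\[
\kappa^*=\begin{cases}(1-2a)/\Delta^2&\text{if }1/4\le a<1/2,\\2(1-\sqrt a)^2/\Delta^2&\text{if }0<a<1/4,\end{cases}
\]
which is the Ingster--Donoho--Jin boundary. For $a\ge1/4$ the threshold reads $T\Delta^2=\ln N^{1-2a}$, so the quantity $N^{1-2a}$ of \citet{nishi} reappears inside a logarithm. Classification requires $\kappa\ge\kappa_2^c=2(1-a)/\Delta^2$. At $a=0.4$ this is six times as many periods.
\end{ex}

\begin{ex}[A small group between two large ones]
Let the errors be $N(0,1)$, the large groups have means $\pm\Delta$, and the small group have mean 0. Then $\ln H_3(w)=\{w_1+w_2+(w_1-w_2)^2\}\Delta^2/2$, and $\kappa^*=2(1-2a)/\Delta^2$. For $a\ge1/4$ this is twice the value in Example \ref{e1}. The threshold thus cannot be found by comparing groups two at a time.
\end{ex}

\begin{ex}[The worst error distribution]
Take two groups with means $\pm\sinh b$ and error variances at most one. Whatever the error distributions,
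\[
\kappa^*\le\sup_{0<u\le1}\frac{u(1-a)-a}{\ln\{\cosh((2u+1)b)/\cosh b\}},
\]
with equality when $y_{it}$ takes only the values $\pm\cosh b$. This reflects the extremal role of two-point laws found by \citet{nishiyama}, and it can be checked directly. For $\lambda>0$,
\[
\int\frac{p_2^2}{p_2+\lambda p_1}\ge\sup_{f\text{ affine}}\{2E_2f-E_2f^2-\lambda E_1f^2\}.
\]
The right side is smallest when both variances equal one. Equality holds for the two-point laws, because every function on two points is affine. For $0<u<1$, integrating the left side against $\lambda^{u-1}d\lambda$ gives $H_2(u,1-u)\,\pi/\sin(\pi u)$. Hence the two-point laws minimize $H_2(u,1-u)$, with value $\cosh((2u+1)b)/\cosh b$. The case $u=1$ follows by letting $u\uparrow1$.
\end{ex}

\section{The Case of Models with GFE}\label{sec:gfe}

We now consider
\begin{equation}
y_{it}=x_{it}'\theta_{k_i}+\mu_{k_it}+\varepsilon_{it},\label{modelg}
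\end{equation}
with nonrandom $\mu_{kt}$ in a compact set $\mathcal M$. Write $x_{it}^*=(x_{it}',1)'$ and $\beta_{kt}^0=(\theta_k^{0\prime},\mu_{kt}^0)'$.

\subsection{Assumptions and the estimator}

\setcounter{asm}{1}
\renewcommand{\theasm}{\arabic{asm}$'$}

\begin{asm}\label{a2g}
Assumptions \ref{a2}(a)--(d) hold with $x_{it}^*$ in place of $x_{it}$, and $\|\beta_{kt}^0-\beta_{lt}^0\|\ge c_0$ for $k\ne l$ and $t>T_0$.
\end{asm}

Separated slopes are enough for the last condition. So are common slopes with GFE paths that stay apart in the last $2K_{\max}$ periods.

\begin{asm}\label{a3g}
(a) For $i\in G_k^0$, the pairs $(x_{it},y_{it})$ are independent over $t$ with laws $P_k(\cdot\mid\omega_t)$, where the nonrandom states $\omega_t$ lie in a compact metric space. The maps $\omega\mapsto P_k(\cdot\mid\omega)$ do not depend on $N$, are continuous in TV, and have jointly measurable densities with respect to a common $\sigma$-finite measure. (b) $T/\ln N\to\kappa\in(0,\infty)$, and the empirical distribution of $\omega_1,\ldots,\omega_T$ converges weakly to some $\nu$.
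\end{asm}

The leading case is $\omega_t=(\mu_{1t}^0,\ldots,\mu_{K^0t}^0)$ with continuously distributed errors. The law of the regressors may depend on the GFE. Let $H_k(w\mid\omega)$ be $H_k(w)$ computed from the laws $P_l(\cdot\mid\omega)$. In this section, $\Lambda_k$ is defined by \eqref{Lambda} with $\ln H_k(w)$ replaced by
\[
\ell_k(w)\coloneqq\int\ln H_k(w\mid\omega)\,\nu(d\omega).
\]

Histograms ignore the order of the periods, which now matters. We therefore search over ways of forming cells and protect the search by the median-of-means device \citep[see][]{lm}. Let $R=\lceil3T\ln N\rceil$. A \emph{table} $h$ assigns a vector $h_t(B)\in\{-R,\ldots,R\}^{K_{\max}}$ to each $t\le T_0$ and each bin $B$ of level $m_N$. Let $\mathcal T$ be the set of all tables. The \emph{score} of unit $i$ is $\sum_{t\le T_0}h_t(B_{it})$, where $B_{it}$ is the bin containing $(x_{it},y_{it})$. Units with equal scores form a cell, so each table gives at most $D^*=(2RT+1)^{K_{\max}}$ cells.

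Let $F$ be the smallest odd integer above $\log_2|\mathcal T|+\ln N$. Assign the units to $F$ folds independently and uniformly at random. For $\bbe\in(\Theta\times\mathcal M)^K$, let $J_{h,f}(\bbe)$ be the objective function in \eqref{ic} computed on fold $f$, with regressors $x_{it}^*$ and the cells of table $h$. Define
\[
J^*(\bbe)\coloneqq\max_{h\in\mathcal T}\med_{f\in[F]}J_{h,f}(\bbe),\qquad
\mathrm{IC}^*(K)\coloneqq\min_{\bbe\in(\Theta\times\mathcal M)^K}J^*(\bbe)+KD^*\ln N.
\]
Let $\widehat K^*$ minimize $\mathrm{IC}^*$ over $[K_{\max}]$, and let $\widehat\theta_k^*$ be the slope components of the corresponding minimizer of $J^*$. The number of tables is quasi-polynomial in $N$, so this estimator is more costly than \eqref{ic}.

\subsection{The threshold with GFE}

\begin{thm}\label{t4}
Consider model \eqref{modelg} under Assumptions \ref{a1}, \ref{a2g} and \ref{a3g}.

\noindent(i) $P(\widehat K^*\le K^0)\to1$.

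\noindent(ii) If $\min_k\Lambda_k>0$, then $P(\widehat K^*=K^0)\to1$, and $\|\widehat\theta^*_k-\theta_k^0\|=O_p(N^{-\Lambda_k/2+\epsilon})$ for each $k$ and every $\epsilon>0$.

\noindent(iii) Suppose that $\limsup T^{-1}\sum_{t\le T}\ln H_k(w\mid\omega_t)\le\ell_k(w)$ for each $w\in\mathcal W$. Then Theorem \ref{t2} holds for group $k$, with Assumption \ref{a2g} in place of Assumption \ref{a2} and with the moment conditions of its part (ii) imposed uniformly in $\omega$.
\end{thm}

The condition in (iii) holds whenever $H_k(w\mid\cdot)$ is finite and continuous. For instance, take two groups with a common slope, a common law of the regressors and independent $N(0,1)$ errors. The threshold is then that of Example \ref{e1} with $\Delta^2=\lim T^{-1}\sum_t(\mu_{1t}^0-\mu_{2t}^0)^2$, provided this limit is positive.

\section{Conclusion}\label{sec:concl}

We determined, to first order, the panel length at which small groups can be counted and the rate at which their slopes can be estimated. Both are governed by the effective sizes $N^{\Lambda_k}$, and both are attained without knowing the distributions and without classifying the units. The polynomial lengths that K-means needs are a limitation of that estimator. Open problems include the critical case $\kappa=\kappa^*$, groups of bounded size, predetermined regressors, and the choice of cells in finite samples. Proposition \ref{p1} leaves that choice free, so the cells may come from any clustering algorithm applied to the first $T_0$ periods.

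\section*{Appendix A: Proofs of Results of Section \ref{sec:main}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelem}{A.\arabic{lem}}

The positive constants $c$ and $C$ may change from line to line. They depend only on $p$, $K_{\max}$, the parameter space, $M$ and $c_0$, and a subscript indicates further dependence. Let $\cH_t$ be the $\sigma$-field generated by all observations up to period $t$. Let $\cG_t$ be generated by $\cH_t$ and the regressors of all periods. By Assumption \ref{a2}(b), the units are conditionally independent given either $\sigma$-field.

\begin{lem}\label{l:basic}
Suppose Assumption \ref{a2} holds. Let $t<\tau_1<\cdots<\tau_n$ with $n\le2K_{\max}$, and let $\vartheta_j\in\Theta\cup\{0\}$ and $v_j\in\mathbb R^p$ be $\cH_t$-measurable.

\noindent(i) $E[\prod_je_{i\tau_j}(\vartheta_j)\mid\cG_t]=\prod_j\tx_{i\tau_j}'(\theta^0_{k_i^0}-\vartheta_j)$ and $E[\prod_je_{i\tau_j}(\vartheta_j)^2\mid\cG_t]\le C$.

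\noindent(ii) $E[\prod_j(v_j'\tx_{i\tau_j})^21\{\|x_{i\tau_j}\|\le M\}\mid\cH_t]\ge c\prod_j\|v_j\|^2$.

\noindent(iii) Let $\mathcal S$ be $\cH_t$ or $\cG_t$. Let $\zeta_i(\vartheta)$ be a polynomial of bounded degree in a bounded parameter $\vartheta$ of fixed dimension. Suppose its coefficients are functions of the history of unit $i$, with second moments at most $C$ given $\mathcal S$. Let $\bar\zeta_i(\vartheta)=E[\zeta_i(\vartheta)\mid\mathcal S]$. Then, for any $\mathcal S$-measurable matrix $L$ with $N$ columns,
\[
E\Big[\sup_\vartheta\|L\{\zeta(\vartheta)-\bar\zeta(\vartheta)\}\|^2\Bigm|\mathcal S\Big]\le C\operatorname{tr}(L'L).
\]
\end{lem}

\begin{proof}
(i) Given $\cG_{\tau_j-1}$, the factor $e_{i\tau_j}(\vartheta_j)$ has second moment at most $C$ and mean $\tx_{i\tau_j}'(\theta^0_{k_i^0}-\vartheta_j)$. This mean is $\cG_t$-measurable. Take conditional expectations one period at a time, starting from the last.

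(ii) Argue in the same way with $\cH_{\tau_j-1}$ and Assumption \ref{a2}(d).

(iii) There are boundedly many monomials in $\vartheta$, and each is bounded. For each of them, the $N$-vector of centered coefficients has a diagonal conditional covariance matrix with entries at most $C$.
\end{proof}

Every polynomial to which we apply (iii) meets its moment condition by (i). Indeed, its coefficients are finite sums of bounded functions of the regressors multiplied by outcomes $\ty_{i\tau}=e_{i\tau}(0)$ from distinct periods.

\begin{lem}\label{l:key}
Suppose Assumptions \ref{a1}(a) and \ref{a2} hold. For $\bth\in\Theta^K$, let $\rho_k(\bth)=\prod_{l\le K}\|\theta_k^0-\theta_l\|$. For every $\eta>0$ there is a constant $C_\eta$, not depending on $N$, $T$ or the rule for the cells, such that with probability at least $1-\eta$,
\begin{equation}
J(\bth^0)\le C_\eta D\qquad\text{and}\qquad\cN_k\,\rho_k(\bth)^2\le C_\eta\{J(\bth)+D\}\label{key}
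\end{equation}
for all $k\in[K^0]$, $K\in[K_{\max}]$ and $\bth\in\Theta^K$.
\end{lem}

\begin{proof}
There are finitely many pairs $(k,K)$, so we may fix one. By Lemma \ref{l:basic}(i), the mean of $r_i(\bth)$ given $\cG_{T_0+K_{\max}}$ is
\[
\bar r_i(\bth)=\prod_{l\le K}\tx_{it_l}'(\theta^0_{k_i^0}-\theta_l).
\]
The matrix $\Pi$ is $\cG_{T_0+K_{\max}}$-measurable and has trace at most $CD$. By Lemma \ref{l:basic}(iii) and the conditional Markov inequality, with probability at least $1-\eta/3$,
\begin{equation}
\sup_{\bth}\|\Pi\{r(\bth)-\bar r(\bth)\}\|^2\le C_\eta D.\label{noise}
\end{equation}
Since $\bar r(\bth^0)=0$, the case $K=K^0$ gives the first inequality in \eqref{key}.

For the second, we construct an instrument that isolates group $k$. For $i\in A$, let $g_i=|A\cap G_k^0|/|A|$. These weights are $\cH_{T_0}$-measurable, and $\sum_{i\in G_k^0}g_i=\sum_ig_i^2=\cN_k$. For unit vectors $v_1,\ldots,v_K$, define
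\[
a_i=\prod_{l\in[K^0]\setminus\{k\}}\tx_{is_l}'(\theta_k^0-\theta_l^0)\,e_{is_l}(\theta_l^0),\qquad
b_i=\prod_{l\le K}v_l'\tx_{it_l},\qquad u_i=g_ia_ib_i.
\]
The weight $g_i$ is constant on cells and $a_ib_i$ is a linear function of $\phi_i$. Hence $\Pi u=u$. Also $|b_i|\le1$ and $E[a_i^2\mid\cH_{T_0}]\le C$. So, with probability at least $1-\eta/3$,
\begin{equation}
\sup_v\|u\|^2\le\sum_ig_i^2a_i^2\le C_\eta\cN_k.\label{unorm}
\end{equation}

Write $u'\bar r(\bth)=\sum_ig_i\zeta_i$, where $\zeta_i=a_ib_i\bar r_i(\bth)$ is a polynomial in $(v,\bth)$. Let $\bar\zeta_i=E[\zeta_i\mid\cH_{T_0}]$. Lemma \ref{l:basic}(iii) with $L=(g_1,\ldots,g_N)$ shows that, with probability at least $1-\eta/3$,
\begin{equation}
\sup_{v,\bth}\Big|u'\bar r(\bth)-\sum_ig_i\bar\zeta_i\Big|\le C_\eta\sqrt{\cN_k}.\label{fluct}
\end{equation}
The product $b_i\bar r_i(\bth)$ is $\cG_{T_0}$-measurable. By Lemma \ref{l:basic}(i),
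\[
E[a_i\mid\cG_{T_0}]=\prod_{l\ne k}\tx_{is_l}'(\theta_k^0-\theta_l^0)\;\tx_{is_l}'(\theta^0_{k_i^0}-\theta_l^0).
\]
If $i\notin G_k^0$, the factor with $l=k_i^0$ vanishes, and so $\bar\zeta_i=0$. Now choose $v_l$ so that $\theta_k^0-\theta_l=\|\theta_k^0-\theta_l\|v_l$. For $i\in G_k^0$, Lemma \ref{l:basic}(ii) and Assumption \ref{a2}(e) give
\[
\bar\zeta_i=\rho_k(\bth)\,E\Big[\prod_{l\ne k}\{\tx_{is_l}'(\theta_k^0-\theta_l^0)\}^2\prod_{l\le K}(v_l'\tx_{it_l})^2\Bigm|\cH_{T_0}\Big]\ge c\rho_k(\bth).
\]
Thus $\sum_ig_i\bar\zeta_i\ge c\rho_k(\bth)\cN_k$. Using $u'\bar r=u'\Pi\bar r$ and \eqref{noise}--\eqref{fluct}, we obtain
\[
c\rho_k(\bth)\cN_k\le\|u\|\,\|\Pi\bar r(\bth)\|+C_\eta\sqrt{\cN_k}\le C_\eta\sqrt{\cN_k}\,\big\{\sqrt{J(\bth)}+\sqrt D\big\}
\]
for all $\bth$. This is the second inequality in \eqref{key}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p1}]
We work on the event of Lemma \ref{l:key}, with $\eta$ arbitrary.

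(i) For $K>K^0$, we have $\mathrm{IC}(K)-\mathrm{IC}(K^0)\ge D\ln N-C_\eta D$. This is positive for large $N$.

(ii) Say that $\theta_l$ is near group $k$ if $\|\theta_l-\theta_k^0\|<c_0/2$. Each $\theta_l$ is near at most one group. If $K<K^0$, then for every $\bth\in\Theta^K$ some group $k$ has no $\theta_l$ near it, so $\rho_k(\bth)\ge c$. By \eqref{key},
\[
\mathrm{IC}(K)\ge cC_\eta^{-1}\min_k\cN_k-D.
\]
W.p.a.1 the right side exceeds $C_\eta D+K^0D\ln N\ge\mathrm{IC}(K^0)$. Together with (i), this gives $P(\widehat K=K^0)\to1$.

When $\widehat K=K^0$, we have $J(\widehat\bth)\le J(\bth^0)$. So \eqref{key} gives $\rho_k(\widehat\bth)^2=O_p(D/\cN_k)=o_p(1)$ for every $k$. Each group therefore has some $\widehat\theta_l$ near it w.p.a.1. There are $K^0$ estimates, so each group has exactly one, which we label $\widehat\theta_k$. The other factors of $\rho_k(\widehat\bth)$ are at least $c_0/2$. Hence $\|\widehat\theta_k-\theta_k^0\|\le C\rho_k(\widehat\bth)$.
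\end{proof}

\begin{lem}\label{l:sign}
Under Assumptions \ref{a1}--\ref{a3}, $\kappa_k^*\le\max_{l\ne k}(\alpha_l-2\alpha_k)_+/\KL_{kl}<\infty$, and $\Lambda_k=\alpha_k$ if $\kappa\ge\kappa_k^c$. Moreover, $\Lambda_k<0$ if $\kappa<\kappa_k^*$, and $\Lambda_k>0$ if $\kappa>\kappa_k^*$. Here an empty maximum is zero.
\end{lem}

\begin{proof}
Assumptions \ref{a2}(c)--(e) imply $P_k\ne P_l$ for $l\ne k$, so $\KL_{kl}\in(0,\infty]$. Jensen's inequality gives $\ln H_k(w)\ge\sum_lw_l\KL_{kl}$. Since $w'\alpha-2\alpha_k\le\sum_{l\ne k}w_l(\alpha_l-2\alpha_k)_+$, the bound on $\kappa_k^*$ follows. The same inequality gives $\Lambda_k\ge\alpha_k$ when $\kappa\ge\kappa_k^c$, while the choice $w_k=1$ shows that $\Lambda_k\le\alpha_k$ always.

By \eqref{kappa}, $\Lambda_k<0$ for $\kappa<\kappa_k^*$ and $\Lambda_k\ge0$ for $\kappa>\kappa_k^*$. On $(\kappa_k^*,\infty)$, the map $\kappa\mapsto\Lambda_k$ is concave, nonnegative and eventually positive. It is therefore positive throughout.
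\end{proof}

Next we construct weights that yield the effective size $N^{\Lambda_k}$. Appendix B needs them too, so we work under Assumption \ref{a3g}. Assumption \ref{a3} is the case of a single state. Fix $k$ and a level $m\ge1$. For a bin $B$ of level $m$ with $P_k(B\mid\omega)>0$, let
\[
\xi_l(B,\omega)=\min\Big\{\ln\frac{P_k(B\mid\omega)}{P_l(B\mid\omega)},\,m\Big\},\qquad l\in[K^0].
\]
For a history whose first $T_0$ observations lie in the level-$m$ bins $B_1,\ldots,B_{T_0}$, define
\begin{equation}
U_l=\ln\frac{N_k^0}{N_l^0}+\sum_{t\le T_0}\xi_l(B_t,\omega_t),\qquad g=\exp\big(\min_lU_l\big).\label{g}
\end{equation}
Set $g=0$ if $P_k(B_t\mid\omega_t)=0$ for some $t$. Since $U_k=0$, we have $0\le g\le1$.

\begin{lem}\label{l:g}
Suppose Assumptions \ref{a1} and \ref{a3g} hold.

\noindent(i) Any function $g^*$ of $(B_1,\ldots,B_{T_0})$ with $0\le g^*\le g$ satisfies $N_l^0E_l[(g^*)^2]\le N_k^0E_k[g^*]$ for all $l$.

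\noindent(ii) For every $\epsilon>0$ there is a fixed $m$ such that $N_k^0E_k[g]\ge N^{\Lambda_k-\epsilon}$ for all large $N$.
\end{lem}

\begin{proof}
(i) Since $g\le e^{U_l}$, every sequence of bins satisfies
\[
g^*N_l^0\prod_tP_l(B_t\mid\omega_t)\le N_k^0\prod_tP_k(B_t\mid\omega_t).
\]
Multiply by $g^*$ and sum over the sequences.

(ii) \emph{Step 1: one period.} Fix $\omega$ and draw $B$ from $P_k(\cdot\mid\omega)$. Then $E_ke^{-\xi_l}\le1+e^{-m}\le2$. It follows that $E_k\xi_l^2\le m^2+4$ and, by convexity, that $E_ke^{-w'\xi}\le2$ for $w\in\mathcal W$. By Jensen's inequality,
\[
L_m(w,\omega)\coloneqq\ln E_ke^{w'\xi}\in[-\ln2,\,m].
\]
Each summand $P_k(B\mid\omega)e^{w'\xi(B,\omega)}$ is continuous in $(w,\omega)$ where $P_k(B\mid\omega)>0$, and is at most $e^mP_k(B\mid\omega)$. Hence $L_m$ is jointly continuous.

\emph{Step 2: exponential tilting.} Let
\[
\varphi(w)=\ln E_ke^{w'U}=\sum_lw_l\ln\frac{N_k^0}{N_l^0}+\sum_{t\le T_0}L_m(w,\omega_t),
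\]
and let $\bar w$ minimize this smooth function on $\mathcal W$. Let $\bar E$ denote expectation under the law with density $e^{\bar w'U-\varphi(\bar w)}$ relative to that of group $k$. Then $\nabla\varphi(\bar w)=\bar EU$, and the first-order condition on the simplex gives $\min_l\bar EU_l\ge\bar w'\bar EU$.

Under the tilted law the bins remain independent over $t$, and each one-period probability is multiplied by at most $2e^m$. By Step 1, each $U_l$ has variance at most $C_mT$. Therefore
\[
\bar E\big[\min_lU_l-\bar w'U\big]\ge-\sum_l\bar E|U_l-\bar EU_l|\ge-C_m\sqrt T.
\]
Jensen's inequality now yields
\[
E_kg=e^{\varphi(\bar w)}\,\bar E\exp\big(\min_lU_l-\bar w'U\big)\ge\exp\{\varphi(\bar w)-C_m\sqrt T\}.
\]
As $L_m$ is continuous on a compact set, $T^{-1}\sum_{t\le T_0}L_m(w,\omega_t)\to\int L_m(w,\omega)\,\nu(d\omega)$ uniformly in $w$. Since $\sqrt T=o(\ln N)$,
\[
\liminf_N\frac{\ln(N_k^0E_kg)}{\ln N}\ge\Lambda_{k,m}\coloneqq\min_{w\in\mathcal W}\Big\{2\alpha_k-w'\alpha+\kappa\int L_m(w,\omega)\,\nu(d\omega)\Big\}.
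\]

\emph{Step 3: refining the bins.} It remains to show that $\liminf_m\Lambda_{k,m}\ge\Lambda_k$. Let $w^m$ attain $\Lambda_{k,m}$. Pass to a subsequence along which $\Lambda_{k,m}$ tends to its lower limit and $w^m$ tends to some $w\in\mathcal W$.

Fix $\omega$. The bins are nested and generate the Borel $\sigma$-field. Apply the martingale convergence theorem to the densities of the $P_l(\cdot\mid\omega)$ with respect to their average. For $P_k(\cdot\mid\omega)$-almost every $z$, the value of $\xi_l$ at the level-$m$ bin containing $z$ then tends to $\ln(p_k/p_l)(z)\in(-\infty,\infty]$. If this limit is infinite and $w_l=0$, then $w_l^m\xi_l$ is eventually nonnegative. So in all cases
\[
\liminf_m\exp\Big(\sum_lw_l^m\xi_l\Big)\ge\prod_l(p_k/p_l)^{w_l}.
\]
Fatou's lemma gives $\liminf_mL_m(w^m,\omega)\ge\ln H_k(w\mid\omega)$. Because $L_m\ge-\ln2$, a second application gives $\liminf_m\int L_m(w^m,\omega)\,\nu(d\omega)\ge\ell_k(w)$. Hence $\liminf_m\Lambda_{k,m}\ge2\alpha_k-w'\alpha+\kappa\ell_k(w)\ge\Lambda_k$.
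\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
For any weights $g_i$ that are constant on cells, the Cauchy--Schwarz inequality gives
\begin{equation}
\Big(\sum_{i\in G_k^0}g_i\Big)^2\le\cN_k\sum_ig_i^2.\label{cs}
\end{equation}
By Lemma \ref{l:sign}, every $\Lambda_k$ is positive. Fix $k$ and $\epsilon\in(0,\Lambda_k)$, take $m$ from Lemma \ref{l:g}(ii), and let $g_i$ be the value of \eqref{g} for unit $i$. Under Assumption \ref{a3}, $g_i$ depends only on the level-$m$ histogram of the unit. It is therefore constant on cells once $m_N\ge m$.

Let $S=N_k^0E_kg\ge N^{\Lambda_k-\epsilon}$. The sum $\sum_{i\in G_k^0}g_i$ has mean $S$ and variance at most $S$, so it exceeds $S/2$ w.p.a.1. By Lemma \ref{l:g}(i), $\sum_ig_i^2$ has mean at most $K^0S$. Thus \eqref{cs} yields
\begin{equation}
1/\cN_k=O_p(N^{-\Lambda_k+\epsilon}).\label{size}
\end{equation}
The theorem follows from \eqref{D}, \eqref{size} and Proposition \ref{p1}.
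\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Let $f_l$ be the density of a $T$-period history in group $l$. Under $\mathbb P$, the histories are i.i.d.\ with density $\bar f=\sum_l\pi_lf_l$. Put $I_k=N\pi_k^2\int f_k^2/\bar f$. For each $w\in\mathcal W$ we have $\bar f\ge\prod_l(\pi_lf_l)^{w_l}$, and so
\begin{equation}
I_k\le(N\pi_k)^2\prod_l(N\pi_l)^{-w_l}\,H_k(w)^T.\label{Ik}
\end{equation}
Since $N\pi_l\asymp N^{\alpha_l}$, taking the infimum over $w$ gives $\limsup\ln I_k/\ln N\le\Lambda_k$. By Pinsker's inequality and $\KL\le\chi^2$, the laws of $N$ i.i.d.\ histories with densities $f$ and $\bar f$ satisfy
\begin{equation}
\mathrm{TV}^2\le N\int(f-\bar f)^2/\bar f\label{tv}
\end{equation}
whenever $f$ vanishes where $\bar f$ does.

(i) Since $\ln H_k\ge0$, the condition $\Lambda_k<0$ implies $\alpha_k<1/2$, and hence $\pi_k\to0$. The density under $\mathbb P_{-k}$ is $f=(\bar f-\pi_kf_k)/(1-\pi_k)$, so $f-\bar f=\pi_k(\bar f-f_k)/(1-\pi_k)$. By \eqref{tv},
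\[
\mathrm{TV}(\mathbb P,\mathbb P_{-k})^2\le I_k/(1-\pi_k)^2\to0.
\]
Under $\mathbb P_{-k}$, all group sizes are within a factor of two of their means w.p.a.1. Any sequence of such memberships obeys Assumption \ref{a1}, including the one that is least favorable to $\widetilde K$. Hence $\mathbb P_{-k}(\widetilde K\le K^0-1)\to1$, and the same holds under $\mathbb P$.

(ii) Let $v$ be a unit vector, $\delta=N^{-\Lambda_k/2-\epsilon}$, and
\[
\psi=\frac{\operatorname{sgn}\varepsilon-E_k[\operatorname{sgn}\varepsilon\mid x]}{E_k[\,|\varepsilon|\mid x]}.
\]
Then $|\psi|\le2/c_0$, $E_k[\psi\mid x]=0$ and $E_k[\psi\varepsilon\mid x]=1$. Let $P_k''$ have density
\[
1+\delta\,x'v\,\psi\,1\{\|x\|\le N^{\epsilon/2}\}
\]
relative to $P_k$. This density differs from one by at most $\gamma=2\delta N^{\epsilon/2}/c_0$, and $T\gamma\to0$. Obtain $P_k'$ from $P_k''$ by adding $\delta x'v$ to $y$ when $\|x\|>N^{\epsilon/2}$.

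Under $P_k'$, the law of $x$ is unchanged, $E[y\mid x]=x'(\theta_k^0+\delta v)$, and $\mathrm{Var}(y\mid x)\le(1+\gamma)M$. The model with $P_k'$ in place of $P_k$ therefore has the stated properties for large $N$. Let $\mathbb P'$ and $\mathbb P''$ be the laws of the data under $P_k'$ and $P_k''$. Because $x$ has moments of all orders,
\[
\mathrm{TV}(\mathbb P',\mathbb P'')\le NT\,P_k(\|x\|>N^{\epsilon/2})\to0.
\]
The density $f_k''$ of a history under $P_k''$ satisfies $|f_k''-f_k|\le\{(1+\gamma)^T-1\}f_k\le2T\gamma f_k$ for large $N$. By \eqref{tv},
\[
\mathrm{TV}(\mathbb P'',\mathbb P)^2\le4T^2\gamma^2I_k\le N^{-\epsilon+o(1)}\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
We work on the event $\widehat K=K^0$. The bounds below hold for each of the finitely many labelings. Let $\delta_l=\|\widehat\theta_l-\theta_l^0\|$ and $\lambda_l(A)=|A\cap G_l^0|/|A|^{1/2}$, so that $\cN_l=\sum_A\lambda_l(A)^2$. By \eqref{D} and \eqref{size}, $\cN_l/D^2\stackrel{p}{\to}\infty$. Proposition \ref{p1} then gives
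\begin{equation}
\delta_l\max_A\lambda_l(A)=O_p(\sqrt D),\qquad\delta_l^2\max_A\lambda_l(A)=O_p(D/\sqrt{\cN_l})=o_p(1).\label{small}
\end{equation}

\emph{Step 1: the selected cell.} Regard $\prod_{l\ne k}q^l_{is_l}$ as a polynomial $\zeta_i(\bth)$ evaluated at $\widehat\bth$, and let $\bar\zeta_i(\bth)=E[\zeta_i(\bth)\mid\cH_{T_0}]$. Apply Lemma \ref{l:basic}(iii) with the matrix $L$ whose rows are the normalized cell indicators, for which $\operatorname{tr}(L'L)=D$. This gives
\[
\max_A\Big|Q(A)-|A|^{-1/2}\sum_{i\in A}\bar\zeta_i(\widehat\bth)\Big|=O_p(\sqrt D).
\]
For $i\in G_l^0$ with $l\ne k$, Lemma \ref{l:basic}(i) gives $|\bar\zeta_i(\widehat\bth)|\le C\delta_l$. For $i\in G_k^0$, the function $\bar\zeta_i$ has Lipschitz constant at most $C$, and $c\le\bar\zeta_i(\bth^0)\le C$ by Lemma \ref{l:basic}(i) and (ii). Using \eqref{small}, we obtain, w.p.a.1 and uniformly in $A$,
\[
c\lambda_k(A)-O_p(\sqrt D)\le Q(A)\le C\lambda_k(A)+O_p(\sqrt D).
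\]
Since $\max_A\lambda_k(A)^2\ge\cN_k/D$ and $\cN_k/D^2\stackrel{p}{\to}\infty$, it follows that w.p.a.1
\begin{equation}
\lambda\coloneqq\lambda_k(\widehat A)\ge c\sqrt{\cN_k/D}.\label{lam}
\end{equation}
In particular, $n\coloneqq|\widehat A|\ge\lambda^2\stackrel{p}{\to}\infty$.

\emph{Step 2: the score.} From now on we condition on $\cH_T$, which determines $\widehat\bth$ and $\widehat A$. Let $z_i=W_i\tx_{iT^+}e_{iT^+}(\theta_k^0)$. When $\widehat\Gamma$ is invertible, $\widehat\Gamma(\check\theta_k-\theta_k^0)=\sum_{i\in\widehat A}z_i$. The $z_i$ are conditionally independent. Successive conditioning, as in Lemma \ref{l:basic}(i), bounds their conditional fourth moments by $C$.

By Lemma \ref{l:basic}(i), the conditional mean of $z_i$ is zero for $i\in G_k^0$. For $i\in G_l^0$ with $l\ne k$, it has norm at most $C\delta_l^2$, since $W_i$ contains two factors $q^l$. Hence \eqref{small} gives $n^{-1/2}\sum_{i\in\widehat A}E[z_i\mid\cH_T]=o_p(1)$.

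For a unit vector $v$, the variable $v'z_i$ is a product over distinct periods of factors $(v_j'\tx_{i\tau})e_{i\tau}(\vartheta_j)$, where $\|v_j\|\ge c$ w.p.a.1. When $\|x_{i\tau}\|\le M$, we have $E[e_{i\tau}(\vartheta_j)^2\mid\cG_{\tau-1}]\ge c_0/(1+M^2)$. Lemma \ref{l:basic}(ii) then shows that the eigenvalues of
\[
\Sigma=n^{-1}\sum_{i\in\widehat A}E[z_iz_i'\mid\cH_T]
\]
lie in $[c,C]$ w.p.a.1. The average conditional covariance matrix of the $z_i$ is $\Sigma+o_p(1)$. Lyapunov's theorem, applied conditionally, gives
\[
(n\Sigma)^{-1/2}\sum_{i\in\widehat A}z_i\stackrel{d}{\to}N(0,I_p).
\]
The conditional mean of $\widehat V/n$ is within $C\delta_k$ of $\Sigma$, and its entries have conditional variance at most $C/n$. Thus $\widehat V/n-\Sigma=o_p(1)$.

\emph{Step 3: the matrix $\widehat\Gamma$.} Consider the conditional mean of $W_i\tx_{iT^+}\tx_{iT^+}'$. For $i\in G_k^0$, its eigenvalues are at least $c$ w.p.a.1, by the Lipschitz argument of Step 1. For $i\in G_l^0$ with $l\ne k$, its norm is at most $C\delta_l^2$. Moreover, $\widehat\Gamma$ differs from its conditional mean by $O_p(\sqrt n)$. By \eqref{small}, the smallest eigenvalue of $\widehat\Gamma/\sqrt n$ is at least $c\lambda-O_p(1)$. So $\widehat\Gamma$ is invertible w.p.a.1, and Step 2 gives the normal limit. Finally, $\widehat\Gamma^{-1}\widehat V\widehat\Gamma^{-1}=O_p(\lambda^{-2})$. The rate follows from \eqref{D}, \eqref{size} and \eqref{lam}.
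\end{proof}

\section*{Appendix B: Proofs of Results of Section \ref{sec:gfe}}
\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{lem}{0}
\renewcommand{\thelem}{B.\arabic{lem}}

Let $\bbe^0=(\beta^0_{1t_1},\ldots,\beta^0_{K^0t_{K^0}})$. For $\bbe=(\beta_1,\ldots,\beta_K)$, let $\rho_k(\bbe)=\prod_{l\le K}\|\beta^0_{kt_l}-\beta_l\|$. We condition on the assignment to folds, after which the folds are independent. Let $\cN_k^{h,f}$ be the effective size of group $k$ in fold $f$ under table $h$.

\begin{lem}\label{l:keyg}
Suppose Assumptions \ref{a1}(a) and \ref{a2g} hold. For each table $h$ and fold $f$, with probability at least $63/64$,
\begin{equation}
J_{h,f}(\bbe^0)\le CD^*\qquad\text{and}\qquad\cN_k^{h,f}\rho_k(\bbe)^2\le C\{J_{h,f}(\bbe)+D^*\}\label{keyg}
\end{equation}
for all $k\in[K^0]$, $K\in[K_{\max}]$ and $\bbe\in(\Theta\times\mathcal M)^K$.
\end{lem}

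\begin{proof}
Model \eqref{modelg} reads $y_{it}=x_{it}^{*\prime}\beta^0_{k_i^0t}+\varepsilon_{it}$. Lemma \ref{l:basic} holds for it with $\theta^0_{k_i^0}$ replaced by $\beta^0_{k_i^0\tau_j}$ in the factor for period $\tau_j$. Repeat the proof of Lemma \ref{l:key} on the fold, with $\eta=1/64$ and
\[
\bar r_i(\bbe)=\prod_{l\le K}\tx_{it_l}^{*\prime}(\beta^0_{k_i^0t_l}-\beta_l),\qquad
a_i=\prod_{l\ne k}\tx_{is_l}^{*\prime}(\beta^0_{ks_l}-\beta^0_{ls_l})\,e_{is_l}(\beta^0_{ls_l}).
\]
Choose $v_l$ in the direction of $\beta^0_{kt_l}-\beta_l$. The proof uses three facts: $\bar r(\bbe^0)=0$; $\bar\zeta_i=0$ for $i\notin G_k^0$; and $\bar\zeta_i\ge c\rho_k(\bbe)$ for $i\in G_k^0$. The first two hold because the factor with $l=k_i^0$ has conditional mean zero. The third follows from Lemma \ref{l:basic}(ii) and separation in the periods $s_l$. The number of cells is at most $D^*$.
\end{proof}

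\begin{proof}[Proof of Theorem \ref{t4}]
If $F$ independent events each have probability at most $1/16$, then
\begin{equation}
P(\text{a majority of them occur})\le2^F16^{-F/2}=2^{-F}.\label{maj}
\end{equation}

(i) By Lemma \ref{l:keyg}, \eqref{maj} and a union bound over the tables,
\begin{equation}
P\big(J^*(\bbe^0)>CD^*\big)\le|\mathcal T|\,2^{-F}\to0.\label{truth}
\end{equation}
Hence, w.p.a.1, $\mathrm{IC}^*(K)-\mathrm{IC}^*(K^0)\ge D^*(\ln N-C)>0$ for all $K>K^0$.

(ii) Both $F$ and $D^*$ are bounded by powers of $\ln N$. By Chebyshev's inequality and a union bound, w.p.a.1 every fold contains between $N_l^0/(2F)$ and $2N_l^0/F$ members of each group $l$. We condition on such an assignment.

Fix $k$ and $\epsilon\in(0,\Lambda_k)$, and take $m$ and $g$ from Lemma \ref{l:g}. We build a table whose cells nearly determine $g$. Call a level-$m$ bin $B$ \emph{rare at $t$} if $P_k(B\mid\omega_t)<N^{-2}$. Let the $k$-th coordinate of $h_t(B)$ be the indicator that $B$ is rare at $t$. If $B$ is not rare at $t$, let the $l$-th coordinate be $\lfloor T\xi_l(B,\omega_t)\rfloor$ for $l\in[K^0]\setminus\{k\}$. Set all other entries to zero. On bins that are not rare, $-2\ln N\le\xi_l\le m$. Also, the bins of level $m_N$ eventually refine those of level $m$. Hence $h\in\mathcal T$ for large $N$.

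Let $\sigma_l$ be the $l$-th coordinate of a unit's score, and define
\[
g^*=1\{\sigma_k=0\}\exp\Big(\min_{l\in[K^0]}\Big\{\ln\frac{N_k^0}{N_l^0}+\frac{\sigma_l}{T}\Big\}\Big).
\]
This weight is constant on the cells of $h$. It satisfies $0\le g^*\le g$, and $g^*\ge e^{-1}g$ when $\sigma_k=0$. A member of group $k$ has $\sigma_k\ne0$ with probability at most $Td_mN^{-2}$. By Lemma \ref{l:g}, for large $N$,
\[
S\coloneqq N_k^0E_kg^*\ge N^{\Lambda_k-\epsilon}/3,\qquad N_l^0E_l[(g^*)^2]\le S\quad\text{for all }l.
\]

Consider one fold. The sum of $g_i^*$ over its members of group $k$ has mean at least $S/(2F)$ and variance no larger than its mean. The sum is therefore at least $S/(4F)$, except with probability at most $8F/S=o(1)$. By Markov's inequality, the sum of $(g_i^*)^2$ over the fold is at most $128K^0S/F$, except with probability at most $1/64$. On these two events, \eqref{cs} gives $\cN_k^{h,f}\ge cS/F$.

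Call a fold \emph{good} if this bound and \eqref{keyg} both hold. For large $N$, each fold fails to be good with probability at most $1/16$. By \eqref{maj}, a majority of the folds are good w.p.a.1. For every $\bbe$, a majority of the folds also satisfy $J_{h,f}(\bbe)\le J^*(\bbe)$. Two majorities intersect, so w.p.a.1
\begin{equation}
\frac{N^{\Lambda_k-\epsilon}}{F}\,\rho_k(\bbe)^2\le C\{J^*(\bbe)+D^*\}\qquad\text{for all }K\text{ and }\bbe.\label{final}
\end{equation}

The bounds \eqref{truth} and \eqref{final} have the form \eqref{key}, with $N^{\Lambda_k-\epsilon}/F$ in place of $\cN_k$ and $D^*$ in place of $D$. Say that $\beta_l$ is near group $k$ if $\|\beta_l-\beta^0_{kt_l}\|<c_0/2$. By Assumption \ref{a2g}, each $\beta_l$ is near at most one group. The proof of Proposition \ref{p1}(ii) now gives $P(\widehat K^*=K^0)\to1$ and
\[
\|\widehat\theta_k^*-\theta_k^0\|^2=O_p(FD^*N^{-\Lambda_k+\epsilon}).
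\]
Since $FD^*=N^{o(1)}$, the claim follows.

(iii) In \eqref{Ik}, the factor $H_k(w)^T$ becomes $\prod_{t\le T}H_k(w\mid\omega_t)$. The assumed condition again yields $\limsup\ln I_k/\ln N\le\Lambda_k$. The rest of the proof of Theorem \ref{t2} uses only this bound and independence over $t$. It applies with $\psi$, $P_k''$ and $P_k'$ defined separately for each state and with the GFE left unchanged.
\end{proof}

\end{document}
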